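# ON THE DISTANCE FROM THE JUMP TO THE GLOBAL SOLUTIONS OF THE CDT SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a strictly feasible CDT subproblem has a positive duality gap, the solution of the scaled problem of Chen and Yuan jumps between two infeasible points $a$ and $b$. We prove that every global solution $d^*$ satisfies $\|d^*-a\|+\|d^*-b\|\le\sqrt2\,\|a-b\|$ in the norm defined by the scaled constraint at the jump. In every dimension $n\ge2$, the possible positions of $d^*$ are dense in this ellipsoid. By continuing $a$ and $b$ past the jump as local minimizers, we also obtain an exact formula for the optimal value in terms of these two branches and the mountain pass between them. For strictly feasible problems with three ellipsoidal constraints, the distance bound fails in real variables and has an analogue in complex variables.

*Key words:* CDT subproblem, Duality gap, Proximity, Mountain pass.

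## 1. Introduction

We study the problem $P$,

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

subject to

$$q_1(d)=\|d\|^2-\Delta^2\le0,\qquad q_0(d)=\|A^Td+c\|^2-\xi^2\le0, \tag{1.2}$$

where $B$ is symmetric and may be indefinite. Its feasible region is denoted by $\mathcal F$ and its optimal value by $v^*$. Celis, Dennis and Tapia (1985) introduced it to compute trust region steps for equality constrained optimization.

The Lagrangian $\Phi+\frac\lambda2q_1+\frac\mu2q_0$ has the Hessian $H(\lambda,\mu)=B+\lambda I+\mu AA^T$. When this matrix is nonsingular, $\Psi(\lambda,\mu)$ denotes the value of the Lagrangian at its stationary point. The optimal value of the Lagrangian dual is $v_D$.

Chen and Yuan (2001) explained the case $v_D<v^*$ by means of the scaled problems

$$P_w:\quad\min\{\Phi(d)\mid d\in\mathcal F_w\},\qquad \mathcal F_w=\{d\mid q_w(d)\le0\},\quad q_w=wq_1+(1-w)q_0, \tag{1.3}$$

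where $0\le w\le1$. These regions satisfy

$$\mathcal F=\mathcal F_0\cap\mathcal F_1\subseteq\mathcal F_w\subseteq\mathcal F_0\cup\mathcal F_1. \tag{1.4}$$

For $w>0$, $P_w$ is a trust region subproblem in the norm

$$\|u\|_w=\big(w\|u\|^2+(1-w)\|A^Tu\|^2\big)^{1/2}.$$

A parameter $\hat w\in(0,1)$ is a *jump* if $P_{\hat w}$ has exactly two global solutions, $a\in\mathcal F_0\setminus\mathcal F_1$ and $b\in\mathcal F_1\setminus\mathcal F_0$. We call them its *ends*. If $P$ is strictly feasible, a jump exists if and only if $v_D<v^*$. It is then unique, and $\Phi(a)=\Phi(b)=v_D$. See Section 4 of Chen and Yuan (2001), and Ai and Zhang (2009) for a semidefinite form of the criterion.

How far from the jump can a global solution be? The duality gap bounds the distance from the line $ab$ only through the smallest positive eigenvalue of $H$, which can be arbitrarily small. One might therefore expect a very short jump to be compatible with a distant solution. We show that it is not:

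$$\|d^*-a\|_{\hat w}+\|d^*-b\|_{\hat w}\le\sqrt2\,\|a-b\|_{\hat w} \tag{1.5}$$

for every global solution $d^*$. Chen and Yuan asked whether a feasible point on the line $ab$ approximates the global solution well. By (1.5), its error is at most $1.21$ times the length of the jump, although its objective value can be nearly the worst on $\mathcal F$.

Earlier work on the case $v_D<v^*$ has had other aims. Yuan (1990) and Chen and Yuan (1999) located the multipliers of solutions. Burer and Anstreicher (2013, 2026), Bomze and Overton (2015), and Consolini and Locatelli (2023) improved the lower bound $v_D$. Bienstock (2016) and Sakaue et al. (2016) gave polynomial algorithms, and Zhang and Xia (2026) gave an approximation guarantee for the objective value. To our knowledge, no bound on the distance to the solutions in terms of the jump alone was known.

Section 2 treats trust region subproblems with two local minimizers. In Section 3 we prove (1.5), with a version that holds for parameters near the jump. Section 4 shows that both are sharp. Section 5 gives the exact formula for $v^*$, and Section 6 considers three constraints.

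## 2. Trust Region Subproblem with Two Wells

In this section $\phi$ is a quadratic function on the closed unit ball $E\subset\mathbb R^n$. The *pass height* between $x,y\in E$ is the usual mountain pass value

$$h(x,y)=\inf_\sigma\max_t\phi(\sigma(t)),$$

where $\sigma$ ranges over the continuous paths from $x$ to $y$ in $E$.

**Definition 2.1.** *Two local minimizers $a,b$ of $\phi$ on $E$ form a pair of wells if $h(a,b)>\max\{\phi(a),\phi(b)\}$.*

Two distinct strict local minimizers always form such a pair, since a path between them must leave a small neighborhood of the higher one. Wells lie on $\partial E$. Indeed, an interior local minimizer would make $\phi$ convex, and the segment $[a,b]$ would then violate the definition.

For $a\ne b$ put

$$\alpha(x)=\frac{\|x-a\|^2}{\|a-b\|^2},\qquad \beta(x)=\frac{\|x-b\|^2}{\|a-b\|^2},$$

$$\mathcal E(a,b)=\{\sqrt\alpha+\sqrt\beta\le\sqrt2\},\qquad \mathcal B(a,b)=\{2\alpha+\beta\le2\}. \tag{2.1}$$

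The first set is an ellipsoid with foci $a$ and $b$. The second is the ball with center $(2a+b)/3$ whose boundary passes through $b$.

**Theorem 2.1.** *Let $a,b$ be a pair of wells with $\phi(a)\le\phi(b)$. Every $x\in E$ with $\phi(x)\le h(a,b)$ lies in $\mathcal E(a,b)\cup\mathcal B(a,b)$. If $\phi(a)=\phi(b)$, it lies in $\mathcal E(a,b)$.*

The proof needs two lemmas, in which $a$ and $b$ are as in the theorem. Using the standard slack variable, lift $x\in E$ to the point $\tilde x=(x,\sqrt{1-\|x\|^2})$ of the unit sphere in $\mathbb R^{n+1}$. Extend $\phi$ so that it does not depend on the last coordinate. We identify $a,b$ with their lifts, and define $\alpha,\beta$ on the sphere by distances in $\mathbb R^{n+1}$.

For $x\ne a,b$, the points $a,b,\tilde x$ lie on a unique circle $C$ of the sphere. Its projection lies in $E$, so $a$ and $b$ are local minimizers of $\phi$ on $C$.

**Lemma 2.1.** *On $C$, the function $\phi$ has exactly four critical points: $a$, $b$, and one maximum on each arc between them. From every $x\in E\setminus\{a,b\}$ there is a path in $E$ to $a$ or to $b$ along which $\phi$ strictly decreases. In particular, $a$ and $b$ are the only local minimizers.*

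*Proof.* On $C$, $\phi$ is a trigonometric polynomial of degree at most two. It is not constant, by Definition 2.1, so it has at most four critical points. The two local minima force a maximum inside each arc. Now descend along $C$ from $\tilde x$ and project the path to $E$. ∎

The last assertion also follows from Martínez (1994).

**Lemma 2.2.** *Let $\kappa=\phi(b)-\phi(a)$ and $f=\beta(2\alpha+\beta-2)$. There is $\gamma\ge0$, with $(\kappa,\gamma)\neq(0,0)$, such that*

$$\phi-\phi(b)=\kappa f+\gamma\alpha\beta\quad\text{on }C. \tag{2.2}$$

*Proof.* On $C$, $\alpha$ and $\beta$ are trigonometric polynomials of degree one, with double zeros at $a$ and $b$ respectively. Hence $f$ vanishes to second order at $b$, and

$$f+1=2\alpha\beta+(\beta-1)^2 \tag{2.3}$$

vanishes to second order at $a$. Therefore $\phi-\phi(b)-\kappa f$ vanishes to second order at both points. Subtracting a suitable multiple $\gamma\alpha\beta$ creates a fifth zero, so the difference is identically zero.

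The right side of (2.2) is $\beta$ times a function whose value at $b$ is $\gamma$. Since $b$ is a local minimizer, $\gamma\ge0$. Since $\phi$ is not constant on $C$, $(\kappa,\gamma)\ne(0,0)$. ∎

*Proof of Theorem 2.1.* Take $x\in E\setminus\mathcal E(a,b)$. If $\kappa>0$, assume also that $x\notin\mathcal B(a,b)$. We show that $\phi(x)>h(a,b)$.

Let $\Gamma$ be a shortest arc of $C$ from $a$ to $b$, and let its central angle be $4\theta\le\pi$. At interior points of $\Gamma$ the chord $ab$ subtends the angle $\pi-2\theta$. The law of cosines gives

$$1=\alpha+\beta+2\sqrt{\alpha\beta}\cos2\theta\ \ge\ 4\sqrt{\alpha\beta}\cos^2\theta\quad\text{on }\Gamma. \tag{2.4}$$

In particular $\alpha+\beta\le1$, and hence $f\le0$, on $\Gamma$. On the other arc the angle is $2\theta$, so

$$(\sqrt\alpha+\sqrt\beta)^2=1+4\sqrt{\alpha\beta}\cos^2\theta\quad\text{on }C\setminus\Gamma. \tag{2.5}$$

Lifting does not decrease the distances to $a$ and $b$, so $\sqrt\alpha+\sqrt\beta>\sqrt2$ at $\tilde x$. Then $\alpha+\beta>1$ there, and $\tilde x\notin\Gamma$. Comparing (2.4) with (2.5), we obtain

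$$(\alpha\beta)(\tilde x)>\max_\Gamma\alpha\beta.$$

If $\kappa>0$, we also have $f(\tilde x)>0\ge\max_\Gamma f$. By (2.2), $\phi(x)>\max_\Gamma\phi\ge h(a,b)$. ∎

We next express the pass height through the dual function. Choose orthonormal coordinates in which

$$\phi(x)=\phi(0)+\sum_i\big(\tfrac12\rho_ix_i^2+g_ix_i\big),\qquad\rho_1\le\dots\le\rho_n.$$

Put $L(x,\tau)=\phi(x)+\frac\tau2(\|x\|^2-1)$, $x_i(\tau)=-g_i/(\rho_i+\tau)$ and $\psi(\tau)=L(x(\tau),\tau)$. Let $\tau_0=\max\{0,-\rho_2\}$, with $\tau_0=0$ if $n=1$.

**Theorem 2.2.** *Let $a,b$ be a pair of wells with $\phi(a)\le\phi(b)$ and with multipliers $\tau_a,\tau_b$. Then $\tau_0<\tau_b\le-\rho_1\le\tau_a$, and*

$$h(a,b)=\sup\{\psi(\tau)\mid\tau_0<\tau<\tau_b\}. \tag{2.6}$$

*Proof.* By Lemma 2.1, $a$ is a global minimizer. Hence $\tau_a\ge-\rho_1$, see Moré and Sorensen (1983).

If $b$ is also global, we are in the hard case with exactly two solutions. Then $\tau_a=\tau_b=-\rho_1>\tau_0$, $g_1=0$, $b_1=-a_1\ne0$, and $\|x(\tau)\|^2\to1-b_1^2$ as $\tau\uparrow\tau_b$.

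If $b$ is not global, then $g_1\ne0$, $\tau_0<\tau_b<-\rho_1$, and $\|x(\tau)\|^2$ has a positive derivative at $\tau_b$. These facts are due to Martínez (1994), Lucidi, Palagi and Roma (1998), and Wang and Xia (2020).

In both cases $a_1b_1<0$, and $x_1(\tau)$ lies between $0$ and $b_1$ for $\tau\in(\tau_0,\tau_b)$. Every path from $a$ to $b$ therefore meets the hyperplane $x_1=x_1(\tau)$. On this hyperplane $L(\cdot,\tau)$ is convex with minimum $\psi(\tau)$. Since $\phi\ge L(\cdot,\tau)$ on $E$, we get $h(a,b)\ge\psi(\tau)$.

For the converse, note that in both cases $\|x(\tau)\|<1$ for $\tau$ slightly below $\tau_b$. If $\|x(\tau^*)\|=1$ for some $\tau^*\in(\tau_0,\tau_b)$, put $z=x(\tau^*)$. Otherwise the rational function $x(\tau)$ has a limit $\bar x\in E$ as $\tau\downarrow\tau^*:=\tau_0$. In that case put $z=\bar x$ if $\tau_0=0$. If $\tau_0>0$, obtain $z$ by changing the second coordinate of $\bar x$ so that $\|z\|=1$.

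In each case $z$ is a KKT point with multiplier $\tau^*$, and $\phi(z)=\lim_{\tau\downarrow\tau^*}\psi(\tau)$. It differs from $a$ and $b$ because $\tau^*<\tau_b$. Its lift is a critical point of $\phi$ on the sphere, hence on the circle through $a,b,\tilde z$. By Lemma 2.1 it maximizes $\phi$ on an arc from $a$ to $b$. Thus $h(a,b)\le\phi(z)$. ∎

## 3. Location of Global Solutions

An affine map carries $\mathcal F_w$ onto $E$ and $\|\cdot\|_w$ to a multiple of the Euclidean norm, whenever $w>0$ and $\mathcal F_w$ has more than one point. So Section 2 applies to $P_w$. We write $h_w$ for the pass height of $\Phi$ in $\mathcal F_w$.

**Definition 3.1.** *A parameter $w\in(0,1)$ is split if $P_w$ has a pair of wells $a_w\in\mathcal F_0\setminus\mathcal F_1$ and $b_w\in\mathcal F_1\setminus\mathcal F_0$. We then put $h(w)=h_w(a_w,b_w)$.*

A jump is split. So are all nearby parameters, by Lemma 5.1 below.

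**Theorem 3.1.** *Let $d^*$ be any global solution of $P$.*

i) *If $\hat w$ is a jump with ends $a,b$, then (1.5) holds.*

ii) *Let $w$ be split, and name its wells $a,b$ so that $\Phi(a)\le\Phi(b)$. Then $d^*\in\mathcal E(a,b)\cup\mathcal B(a,b)$, with both sets formed in the norm $\|\cdot\|_w$. In particular,*

$$\|d^*-a\|_w+\|d^*-b\|_w\le\sqrt3\,\|a-b\|_w. \tag{3.1}$$

*Proof.* By (1.4), a path in $\mathcal F_w$ is covered by the closed sets $\mathcal F_0$ and $\mathcal F_1$. If it meets both, then by connectedness it meets their intersection $\mathcal F$. Hence

$$v^*\le h_w(u_0,u_1)\quad\text{for all }u_0\in\mathcal F_w\cap\mathcal F_0,\ u_1\in\mathcal F_w\cap\mathcal F_1. \tag{3.2}$$

Thus $d^*\in\mathcal F_w$ and $\Phi(d^*)\le h(w)$ for every split $w$. Theorem 2.1 gives both inclusions. On $\mathcal B(a,b)$ the Cauchy–Schwarz inequality gives $(\sqrt\alpha+\sqrt\beta)^2\le\frac32(2\alpha+\beta)\le3$, which proves (3.1). ∎

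The bound (1.5) is most informative for short jumps. If $[a,b]$ is a diameter of $\mathcal F_{\hat w}$, it adds nothing to $d^*\in\mathcal F_{\hat w}$.

**Corollary 3.1.** *Let $d_{appro}$ be a feasible point on the line through the ends of a jump. Every global solution satisfies*

$$\|d_{appro}-d^*\|_{\hat w}\le\tfrac{1+\sqrt2}{2}\,\|a-b\|_{\hat w}.$$

*Proof.* The line meets $\mathcal F_{\hat w}$ in $[a,b]$, so $d_{appro}$ is within $\frac12\|a-b\|_{\hat w}$ of $(a+b)/2$. By (1.5), $d^*$ is within $\frac{\sqrt2}2\|a-b\|_{\hat w}$ of that point. ∎

**Example 3.1.** The objective value at $d_{appro}$ can be poor. In the examples we allow a translation of $d$ and a constant term in $\Phi$. Let $d=(s,y)$, $K\ge2$, and

$$q_1=s^2+y^2-1+Ks,\qquad q_0=s^2+y^2-1-Ks,\qquad\Phi=1-s^2-\tfrac12y^2.$$

The jump is $\hat w=\frac12$, with ends $(\pm1,0)$. Feasible points have $|s|\le1/K$, so $\Phi(d_{appro})\ge1-K^{-2}$. On the other hand, $\max_{\mathcal F}\Phi=1$ and $v^*\le\Phi(0,1)=\frac12$.

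## 4. Sharpness of the Bounds

Both regions in Theorem 3.1 are optimal, even when the constraints are two Euclidean balls.

**Theorem 4.1.** *Let $n\ge2$, and let $a,b,x\in\mathbb R^n$ be non-collinear. In each case below there is, up to a translation, a strictly feasible problem $P$ with $A=I$ whose unique global solution is $x$ and which has the stated property.*

i) *If $x\in\operatorname{int}\mathcal E(a,b)$, then $w=\frac12$ is a jump with ends $a,b$.*

ii) *If $x\in\operatorname{int}\mathcal B(a,b)$, then $w=\frac12$ is split with wells $a,b$, and $\Phi(a)<\Phi(b)$.*

*In particular, the constants in (1.5) and (3.1) cannot be reduced.*

Let $C$ now be the circle through $a,b,x$ in $\mathbb R^n$. Let $\Pi$ be its plane and $R$ its radius, and take its center as the origin.

**Lemma 4.1.** *Let $e$ lie on the open arc of $C$ between $a$ and $b$ that does not contain $x$. Let $p$ be a quadratic function on $\Pi$ such that $a,b$ are strict local minimizers of $p$ on $C$, and $p(x)<p(e)$. Then there is a strictly feasible problem with $A=I$ for which $w=\frac12$ is split with wells $a,b$, the unique global solution is $x$, and $\Phi$ is a positive multiple of $p$ on $C$.*

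*Proof.* Write $d=d'+u$ with $d'\in\Pi$ and $u\perp\Pi$. The chords $ab$ and $xe$ cross. Hence there is an affine function $\ell$ of $d'$ with $\ell(x)=\ell(e)=0$ and $\ell(a)>0>\ell(b)$. Put $q(d)=\|d\|^2-R^2$ and

$$q_1=q+\ell,\qquad q_0=q-\ell,\qquad\Phi(d)=\varepsilon p(d')-q(d')+\|u\|^2.$$

The point $(x+e)/2$ is strictly feasible, $a\in\mathcal F_0\setminus\mathcal F_1$, and $b\in\mathcal F_1\setminus\mathcal F_0$. Replacing a nonzero $u$ by zero decreases $\Phi$, $q_0$ and $q_1$, so we may work in $\Pi$.

For small $\varepsilon>0$, the outward radial derivative of $\Phi$ is negative near $C$. Thus $a$ and $b$ are strict local minimizers on $\mathcal F_{1/2}=\{q\le0\}$.

The map $(q,\ell)$ vanishes in $\Pi$ only at $x$ and $e$, and its Jacobian is nonsingular there. Since $-q\ge|\ell|$ on $\mathcal F$, compactness gives $\delta>0$ with

$$-q(d)\ge\tfrac12\big(|q(d)|+|\ell(d)|\big)\ge\delta\operatorname{dist}(d,\{x,e\})\quad\text{on }\mathcal F\cap\Pi.$$

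Take $\varepsilon$ so small that $\varepsilon p$ has Lipschitz constant less than $\delta$ on the disc. Then every other point of $\mathcal F\cap\Pi$ has a larger objective value than the nearer of $x$ and $e$. Since $p(x)<p(e)$, the unique solution is $x$. ∎

*Proof of Theorem 4.1.* On $C$, $\alpha$ and $\beta$ agree with affine functions. So $\alpha\beta$ and $f$ agree there with quadratic functions.

i) Take $p=\alpha\beta$ on $C$, and let $e$ be the midpoint of its arc. Let $\Gamma$ be a shortest arc from $a$ to $b$. If $ab$ is a diameter, choose $\Gamma$ to contain $e$.

If $e\in\Gamma$, then (2.4) is an equality at $e$, and (2.5) gives $p(x)<p(e)$. Otherwise $e$ is the unique point of $C$ farthest from the line $ab$. On $C$, $\sqrt{\alpha\beta}$ is proportional to the distance from that line, so again $p(x)<p(e)$. Apply Lemma 4.1. The wells have equal values and are the only local minimizers, so $w=\frac12$ is a jump.

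ii) Here $f(x)<0$. Take $p=f+\gamma\alpha\beta$ on $C$, with $\gamma>0$ so small that $p(x)<0$. By (2.3), $a$ is a strict local minimizer with value $-1$. Since $\gamma>0$, $b$ is a strict local minimizer with value $0$. Choose $e$ near $b$ and apply Lemma 4.1.

Finally, $\mathcal B(a,b)$ contains points off the line $ab$ with $\alpha=\frac13$ and $\beta=\frac43$. At these points $\sqrt\alpha+\sqrt\beta=\sqrt3$. ∎

## 5. Continuation beyond the Jump

The global minima of the scaled problems never exceed their value at the jump. We now show that their wells and passes determine $v^*$ exactly. Let $W$ be the set of split parameters. For a nonempty interval $J\subseteq W$, define

$$V(J)=\min\Big\{\sup_{w\in J}\Phi(a_w),\ \ \sup_{w\in J}\Phi(b_w),\ \ \inf_{w\in J}h(w)\Big\}. \tag{5.1}$$

**Theorem 5.1.** *For every nonempty interval $J\subseteq W$ we have $V(J)\le v^*$. If $P$ has a jump and $\hat J$ is the connected component of $W$ containing it, then*

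$$v^*=V(\hat J). \tag{5.2}$$

Every term of (5.1) comes from problems with a single constraint. In particular, if $\bar\tau(w)$ is the smaller of the multipliers of the two wells of $P_w$, Theorem 2.2 gives

$$h(w)=\sup_\tau\Psi(\tau w,\tau(1-w)). \tag{5.3}$$

The supremum is over those $\tau\in(0,\bar\tau(w))$ for which $H(\tau w,\tau(1-w))$ has $n-1$ positive eigenvalues.

The closest earlier results known to us are the homological infeasibility certificates for three quadratic inequalities of Blekherman and Dunbar (2024), which build on Agrachev and Lerario (2012). They also use combinations with one negative eigenvalue. Our proof uses only connectedness and needs no genericity assumption. It rests on two lemmas.

**Lemma 5.1.** *The set $W$ is open. For every $d\in\mathcal F$, the functions $a_w$, $b_w$, $h_w(d,a_w)$ and $h_w(d,b_w)$ are continuous on $W$. On each interval in $W$, $\Phi(a_w)$ is nondecreasing and $\Phi(b_w)$ is nonincreasing.*

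*Proof.* Fix $w_0\in W$. For $w$ near $w_0$, write $\mathcal F_w=T_w(E)$ with an affine bijection $T_w$ continuous in $w$, and put $\phi_w=\Phi\circ T_w$. A pass height in $E$ changes by at most the uniform change of the objective. It is also continuous in the end points, as one sees by appending short segments to a path.

By Lemma 2.1, $a_{w_0}$ is an isolated local minimizer, hence a strict one. Choose a compact neighborhood $U$ of $T_{w_0}^{-1}a_{w_0}$ in $E$ on which this point is the only minimizer of $\phi_{w_0}$. The minimizers of $\phi_w$ on $U$ converge to it as $w\to w_0$, so they are local minimizers on $E$ for $w$ near $w_0$. The same holds at $b_{w_0}$.

The inequality in Definition 2.1 and the conditions $a_w\notin\mathcal F_1$, $b_w\notin\mathcal F_0$ persist under small changes. This proves openness. Continuity follows because the wells are unique.

Let $w'<w$ both be near $w_0$. Since $q_1(a_w)>q_0(a_w)$, we have $a_w\in\mathcal F_{w'}$. Then $T_{w'}^{-1}a_w\in U$, so $\Phi(a_{w'})\le\Phi(a_w)$. The argument for $b_w$ is symmetric. ∎

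**Lemma 5.2.** *Let $w\in(0,1)$. If each of $\mathcal F_w\cap\mathcal F_0$ and $\mathcal F_w\cap\mathcal F_1$ contains a point with $\Phi<v^*$, then $w$ is split.*

*Proof.* Let $u_j$ minimize $\Phi$ on the compact set $\mathcal F_w\cap\mathcal F_j$. Since $\Phi(u_j)<v^*$, we have $u_j\notin\mathcal F_{1-j}$. By (1.4), the sets $\mathcal F_w$ and $\mathcal F_w\cap\mathcal F_j$ coincide near $u_j$. Hence $u_j$ is a local minimizer of $P_w$. By (3.2), $u_0$ and $u_1$ form a pair of wells. ∎

*Proof of Theorem 5.1.* Let $d^*$ be a global solution. To prove $V(J)\le v^*$, we may assume $h(w)>v^*$ on $J$. For $w\in J$, Lemma 2.1 shows that at least one of the equalities

$$h_w(d^*,a_w)=v^*,\qquad h_w(d^*,b_w)=v^*$$

holds. They cannot both hold, since joining paths would give $h(w)\le v^*$. By Lemma 5.1, each defines a relatively closed subset of $J$. As $J$ is connected, one of them holds throughout $J$. The corresponding supremum in (5.1) is then at most $v^*$.

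It remains to show that each term of $V(\hat J)$ is at least $v^*$. For the third term this is (3.2). Let $\hat w$ be the jump, with ends $a,b$.

Suppose that $t=\sup_{\hat J}\Phi(a_w)<v^*$, and put $\omega=\sup\hat J$. For $w\ge\hat w$, the set $\mathcal F_w$ lies in the bounded set $\mathcal F_{\hat w}\cup\mathcal F_1$. So $a_w$ has a cluster point $u$ as $w\uparrow\omega$, with $u\in\mathcal F_\omega\cap\mathcal F_0$ and $\Phi(u)\le t$. This point is infeasible, which forces $\omega<1$. Moreover $b\in\mathcal F_\omega\cap\mathcal F_1$ and $\Phi(b)=\Phi(a)\le t$. Lemma 5.2 gives $\omega\in W$. This is impossible, because $\hat J$ is a component of the open set $W$.

For the second term take $\omega=\inf\hat J$. The points $b_w$ lie in the bounded set $\mathcal F_1$, and the same argument applies with $a$ and $b$ exchanged. ∎

**Example 5.1.** In Example 3.1 put $k=(w-\frac12)K$. On $\partial\mathcal F_w$ we have $\Phi=\frac12-\frac12s^2+ks$. Hence $w$ is split exactly when $|k|<1/\sqrt3$, the wells are $(-k\pm\sqrt{1+k^2},0)$, and $h(w)=(1+k^2)/2$. Formula (5.2) gives $v^*=\min\{\frac23,\frac23,\frac12\}=\frac12$, whereas $v_D=0$.

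We do not claim that $h(w)$ is unimodal in general, so (5.2) does not by itself give a bisection method.

## 6. Further Study with Three Constraints

Let $\mathcal F$ now be defined by any finite number of quadratic inequalities $q_i\le0$. Fix weights $w_i\ge0$ such that $q_w=\sum w_iq_i$ is strictly convex. Define $\mathcal F_w$ and $P_w$ as before. Lengths and orthogonality refer to the quadratic part of $q_w$.

Suppose that the solution set $\Sigma$ of $P_w$ is disjoint from $\mathcal F$ and is a sphere with center $o$, radius $r>0$ and affine hull $o+N$. We call $\Sigma$ *linked* if it cannot be contracted to a point within $\mathcal F_w\setminus\mathcal F$. The ends of a jump form a linked sphere of dimension zero, and for them the next bound is exactly (1.5).

**Theorem 6.1.** *If $\Sigma$ is linked, every global solution $d^*=o+s+y$, with $s\in N$ and $y\perp N$, satisfies*

$$\|s\|_w^2+2\|y\|_w^2\le2r^2. \tag{6.1}$$

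*Proof.* Let $v$ be the optimal value of $P_w$. The optimality conditions of Moré and Sorensen (1983) give $\tau\ge0$ such that $\Phi+\frac\tau2q_w$ is convex with minimum $v$. Since $\Sigma$ is not convex, $\tau>0$, and the minimum is attained exactly on $o+N$. Hence

$$\Phi(o+s+y)=v+Q(y)-\tfrac\tau2q_w(o+s+y),$$

$$q_w(o+s+y)=\|s\|_w^2+\|y\|_w^2+l(y)-r^2,$$

where $Q$ is a positive definite quadratic form on $N^\perp$ and $l$ is linear.

Suppose that $d^*$ violates (6.1). Together with $q_w(d^*)\le0$, this gives $\|y\|_w^2-l(y)>r^2$. So $y\ne0$, and

$$\chi(t)=r^2+t\,l(y)-t^2\|y\|_w^2$$

has a first positive zero $t_0<1$. The spheres

$$\{o+s'-ty\mid s'\in N,\ \|s'\|_w^2=\chi(t)\},\qquad0\le t\le t_0,$$

lie on $\partial\mathcal F_w$ and contract $\Sigma$ to a point. One of them therefore contains a feasible point. Its objective value is $v+t^2Q(y)<v+Q(y)\le\Phi(d^*)$, a contradiction. ∎

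In complex variables, two strictly feasible ellipsoidal constraints give no duality gap, see Beck and Eldar (2006). With three, the jump is replaced by a circle.

**Corollary 6.1.** *Let $\Phi,q_1,q_2,q_3$ be functions on $\mathbb C^n$ of the form $d^HMd+\operatorname{Re}(p^Hd)+\text{const}$. Let each $M$ be Hermitian, and positive definite for the three constraints. Suppose that the problem is strictly feasible and has a positive duality gap, and let $w$ be an optimal vector of dual multipliers. Then the solution set of $P_w$ is a linked circle, and (6.1) holds.*

*Proof.* The semidefinite relaxation and its dual are strictly feasible. By Theorem 3.7 of Ai, Liang and Yuan (2023), a gap implies that all $w_i>0$, that the optimal primal matrix has rank two, and that the dual slack matrix has a two-dimensional kernel.

By complementarity, there are then $\bar d$ and $z\ne0$ with two properties. First, $\Phi+q_w$ attains its minimum $v_D$ exactly on the complex line $\mathcal L=\bar d+\mathbb Cz$. Second, every $q_i$ has mean zero on the circle $\{\bar d+e^{\mathrm i\theta}z\}$. Hence $q_w(\bar d)<0$, and $\Sigma=\mathcal L\cap\{q_w=0\}$ is a circle surrounding $\bar d$. It misses $\mathcal F$ because of the gap.

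On $\mathcal L$ we can write $q_i=c_iq_w+\ell_i$, with $c_i$ real and $\ell_i$ real affine. Taking means gives $\ell_i(\bar d)=0$. Put $G=(q_1-q_w,\ q_2-q_w)$, after scaling $w$ so that $\sum w_i=1$. At a zero of $G$, all three $q_i$ equal $q_w$. So $G$ has no zero in $\mathcal F_w\setminus\mathcal F$.

On $\Sigma$ we have $G=(\ell_1,\ell_2)$. If $\ell_1$ and $\ell_2$ were linearly dependent, they would vanish on a real line through $\bar d$, and $G$ would have a zero on $\Sigma$. They are therefore independent, and $G$ has winding number $\pm1$ along $\Sigma$. Thus $\Sigma$ is linked. ∎

**Example 6.1.** For three real constraints, no constant can replace $\sqrt2$ in (1.5). Let $d=(s,y)$, $q=s^2+y^2-1$, $0<r<1$ and $\eta=\sqrt{1-r^2}$. Minimize $\Phi=\varepsilon(y-\eta)^2-q$, with $\varepsilon>0$, over the three discs

$$q+s\le0,\qquad q-s\le0,\qquad q+y-\eta\le0.$$

The origin is strictly feasible. For the weights $(\frac12,\frac12,0)$, the scaled problem has value $0$ and solution set $\{(\pm r,\eta)\}$. These weights give the best dual bound, because every scaled region contains one of the two points.

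On the feasible region $-q\ge0$, with equality only at $(0,-1)$. Hence the global solutions converge to $(0,-1)$ as $\varepsilon\downarrow0$. Their distance from both points $(\pm r,\eta)$ eventually exceeds $1$, while the distance $2r$ between these points is arbitrarily small.
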